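\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\pred}[1]{\operatorname{#1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{On the Boolean Rank Threshold for\\ Binary Evidence in Lifted Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lifted inference can condition on binary evidence of bounded Boolean rank in polynomial time. The degree of the polynomial grows with the rank, however, so the guarantee is lost once the rank grows with the number $m$ of objects. We show that for two-variable Markov logic networks, this degree can be charged to the precision of the answer instead of the domain size. Under evidence of rank $r$, a posterior can be computed deterministically to relative error $2^{-b}$ in time $O(m^2)+f(r)(b+\log m)^{O(4^r)}$. When the weights are rational and the binary predicates are observed, we obtain $f(r)=2^{O(r4^r)}$. Inference with inverse-polynomial relative error is then polynomial up to rank $(\frac12-o(1))\log_2\log_2 m$. This threshold is sharp. Under the Exponential Time Hypothesis, even a small constant additive error is intractable at rank $(\frac12+o(1))\log_2\log_2 m$.
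\end{abstract}

\section{Introduction}

Markov logic networks (MLNs) describe a distribution over relational structures by a few weighted first-order formulas~\cite{rd}. Their ground models are usually too densely connected for propositional inference. Lifted inference~\cite{poole} avoids grounding by counting \emph{interchangeable} objects. For formulas with two logical variables, it takes time polynomial in the number $m$ of objects~\cite{vdb,skolem}.

Evidence makes objects distinguishable. Unary evidence can still be handled in polynomial time, whereas binary evidence makes inference \#P-hard~\cite{davis}. Van den Broeck and Darwiche~\cite{source} found a tractable case in between, namely binary evidence of bounded \emph{Boolean rank} $r$. Their reduction introduces $2r$ unary predicates, and counting over the combinations of these takes time $m^{O(4^r)}$. Later work added other tractable cases. K\r{u}la et al.~\cite{kula} handle evidence of bounded treewidth, a condition that even rank-one evidence can violate. Zheng et al.~\cite{zheng} lower the degree of exact inference to a width measure of the interactions between types of objects, which can still grow with the rank. To our knowledge, no polynomial bound was known for all evidence of any growing rank, even allowing a small relative error.

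Our \emph{first main contribution} is an algorithm whose degree in $m$ does not depend on the rank. For every two-variable MLN, quantifiers included, it reads the evidence in linear time and then computes $b$ bits of a posterior in time $f(r)(b+\log m)^{O(4^r)}$. The bounded-rank theorem for these models is the case $b=\Theta(m^2)$. For models with rational weights and observed binary predicates, as in collective classification, we prove $f(r)=2^{O(r4^r)}$. At polylogarithmic precision $b$, the rank may therefore grow to almost $\frac12\log\log m$.

Our \emph{second main contribution} is a matching lower bound. Under the Exponential Time Hypothesis (ETH), the exponent $r4^r$ is optimal up to a polynomial in $r$. This locates the largest tractable rank at $\frac12\log\log m\pm O(\log\log\log m)$.

Related problems have been studied outside lifted inference. Ising models with approximately low-rank interactions can be sampled efficiently, with a degree that grows with the rank~\cite{klr}. Integer quadratic programming is fixed-parameter tractable for bounded coefficients~\cite{lok,ah1}, and Ari and Hildebrand~\cite{ah2} solve its bounded form in fixed dimension using covers by parallelepipeds. From integer programming we borrow reflection within geometrically growing boxes~\cite{hl} and midpoints of points of equal parity~\cite{bell}. Our problem is a sum, and its exponent contains an entropy term that can cancel the quadratic one. The main new step, Lemma~\ref{lem:clusters}, bounds the effect of this cancellation by a determinant.

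\section{Encoding Binary Evidence in Count Sums}\label{s:encoding}

We reduce conditioning to sums over integer vectors whose dimension depends only on the rank.

\subsection{Background}

A \emph{two-variable MLN} $\Delta$ is a finite set of weighted or hard formulas built from unary and binary predicates, equality, connectives, quantifiers, and the variables $X,Y$. A world has weight zero if it violates a grounding of a hard formula. Otherwise, each true grounding of a formula of weight $w$ contributes a factor $\exp(w)$. Weights are fixed reals whose first $t$ bits are computable in time polynomial in $t$. Constants in $O(\cdot)$ may depend on $\Delta$ and on nothing else. We take $m\ge2$, write $\log$ for $\log_2$, and measure time on a word RAM.

\emph{Evidence} $e$ consists of any unary literals, together with a full $m\times m$ Boolean matrix for each \emph{observed} binary predicate.\footnote{Partial binary evidence can be expressed by two observed predicates, for the atoms known to be true and those known to be false~\cite{source}.} The \emph{Boolean rank} of a matrix is the least number of outer products of Boolean vectors whose disjunction equals it. Throughout, $r\ge1$ is an upper bound on the sum of the Boolean ranks of the evidence matrices.

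Let $Z(e)$ be the total weight of the worlds that agree with $e$. For a ground literal $q$ and $Z(e)>0$, the posterior is $\Pr(q\mid e)=Z(e\land q)/Z(e)$. To compute a number \emph{to $b$ bits} is to return a floating-point number with relative error at most $2^{-b}$, where $b\ge1$. In particular, zero must be recognized exactly.

\subsection{Quantifier-Free Models}

Put two objects in the same \emph{class} if they have the same unary evidence, and the same row and column in each evidence matrix. Give each constant of $q$ a class of its own. In a Boolean factorization, $r$ bits determine the rows of an object and $r$ bits determine its columns, so there are $O(4^r)$ classes. Radix sort finds them in time $O(m^2)$, without computing a factorization. The evidence on two objects depends only on their classes.

We use the standard counting formula for two-variable models~\cite{vdb,beame}. An \emph{index} $j$ consists of a class and a truth assignment to the atoms that mention a single object. There are $J=O(4^r)$ indices. Let $V_j$ be the weight of the groundings that mention only one object, of index $j$. For two distinct objects of indices $j$ and $l$, let $W_{jl}$ be the weight of the groundings that mention both, summed over all assignments to the atoms between them. Assignments that contradict the evidence get weight zero. If class $i$ has $n_i$ objects, then
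\begin{equation}\label{eq:cells}
Z(e)=\prod_i n_i!\;\sum_k\;\prod_j\frac{V_j^{k_j}\,W_{jj}^{\binom{k_j}{2}}}{k_j!}\prod_{j<l}W_{jl}^{k_jk_l}.
\end{equation}
Here $0^0=1$, and $k$ ranges over the nonnegative integer vectors whose entries in class $i$ sum to $n_i$. The same formula gives $Z(e\land q)$, since $q$ only changes weights within or between singleton classes.

\begin{example}
Take the peer-to-peer model of~\cite{source}, which gives weight $w$ to
\[
\pred{studentpage}(X)\land\pred{linkto}(X,Y)\Rightarrow\pred{studentpage}(Y).
\]
Suppose that $n_1$ pages each link to the other $n_2$ pages, and that there are no further links. This evidence has rank one, and $Z(e)$ is proportional to $\sum_{k,l}\binom{n_1}{k}\binom{n_2}{l}\exp(-wkl)$. The quadratic form $kl$ is indefinite, so even here the summand need not be log-concave.
\end{example}

We isolate this kind of sum. Partition $\{1,\dots,M\}$ into \emph{blocks}. Let $\Omega$ be the set of \emph{positive} integer vectors with a prescribed sum in each block, where these sums total at most $m$. A \emph{count sum} of dimension $M$ is
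\begin{equation}\label{eq:count}
\sum_{k\in\Omega}\exp F(k),\qquad F(k)=Q(k)+\theta\cdot k-\sum_{j=1}^M\ln\Gamma(k_j+k_0+1),
\end{equation}
where $Q(k)=k^\intercal Ak$ for a real symmetric matrix $A$, $\theta\in\R^M$, and $k_0\ge0$ is an integer.

For any $K\ge2$, split~\eqref{eq:cells} into at most $(K+1)^J$ \emph{parts} according to the values $\min(k_j,K)$. Within a part, either all terms vanish or none does. In the latter case, call $j$ \emph{free} if $k_j\ge K$, and subtract $k_0=K-1$ from each free count. The part becomes an explicit factor times a count sum over the free indices, with
\[
A_{jl}=\tfrac12\ln W_{jl}\qquad\text{and}\qquad|\theta_j|=O(JK).
\]
Singleton classes have no free index. Without quantifiers, $K=2$ suffices.

\subsection{Quantified Models}

Skolemization~\cite{skolem} removes quantifiers by introducing negative weights, and the resulting cancellation can destroy a relative error bound. We therefore treat quantifiers directly.

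First pass to Scott normal form~\cite{gkv}. Write all quantifiers as existential ones. Repeatedly replace an innermost subformula $\exists Y\,\psi(X,Y)$ by a fresh atom $\pred{u}(X)$, adding the hard formulas $\psi(X,Y)\Rightarrow\pred{u}(X)$ and $\forall X\exists Y\,(\pred{u}(X)\Rightarrow\psi(X,Y))$. For a subformula without free variables, split on its truth value and enforce that value by a hard formula. Each world extends uniquely. We are left with a quantifier-free MLN and $s=O(1)$ hard formulas $\forall X\exists Y\,\psi_t(X,Y)$, with each $\psi_t$ quantifier-free.

Fix the indices of all objects, with counts $k$ whose term in~\eqref{eq:cells} is nonzero. Draw the atoms between each pair of objects independently, in proportion to their contribution to $W_{jl}$. Each possible outcome for a pair has probability at least some constant $p\in(0,1)$. A \emph{demand} is a pair $(x,t)$ with $\psi_t(x,x)$ false, and $y$ \emph{meets} it if $\psi_t(x,y)$ holds. The quantified formulas multiply term $k$ by the probability $\rho(k)$ that all demands are met.

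Let $K_0$ be an integer that is a sufficiently large multiple of $b+\log m$. An index, and each of its objects, is \emph{rare} if $k_j<K_0$ and \emph{common} otherwise. There are $n\le JK_0$ rare objects. A demand of a common object is \emph{easy} if another common object meets it with positive probability. In that case at least $K_0-1$ objects do so. Hence common objects meet all easy demands, except with probability at most $sm(1-p)^{K_0-1}\le2^{-b-5}$.

Let $\rho'(k)$ be the probability that all other demands are met. This event depends only on pairs containing a rare object, so independence gives
\[
(1-2^{-b-5})\,\rho'(k)\le\rho(k)\le\rho'(k).
\]
Inclusion--exclusion over the sets $U$ of demands of rare objects gives
\begin{equation}\label{eq:ie}
\rho'(k)=\sum_U(-1)^{|U|}\,\alpha_U\prod_{j\text{ common}}\beta_{U,j}^{\,k_j}.
\end{equation}
Here $\alpha_U$ is the probability that no rare object meets a demand in $U$. The number $\beta_{U,j}$ is the probability that a given object of index $j$ meets no demand in $U$ and has all its own non-easy demands met. The former is a product over pairs, and the latter is a signed sum of at most $2^s$ such products. Each is zero or at least $p^{n^2}$, so it can be tested for zero and approximated efficiently.

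Now split~\eqref{eq:cells} with $K=(s+1)JK_0$ and substitute~\eqref{eq:ie}. In each part, every nonvanishing $U$ yields a count sum, with $\ln\beta_{U,j}$ added to $\theta_j$. This sum depends only on how many rare objects of each index have each subset of their demands in $U$. There are thus $K_0^{O(J)}$ cases, with multinomial multiplicities.

It remains to bound the cancellation. Each of the at most $2^{sn}$ terms of~\eqref{eq:ie} is bounded in absolute value by the term for $U=\emptyset$. Suppose that $\rho'$ is positive somewhere in the part, and take a successful outcome. At most $sn\le K$ common objects are needed in it to meet the demands of rare objects. Every $k$ in the part has enough objects of each index to copy these witnesses. Prescribing their pairs with the rare objects, and all pairs of rare objects, shows that
\[
\rho'(k)\ge p^{(s+1)n^2}\prod_{j\text{ common}}\beta_{\emptyset,j}^{\,k_j}
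\]
throughout the part. The signed total of the part is therefore either zero or at least $p^{(s+1)n^2}$ times its $U=\emptyset$ term. Computing each term to $b+O(n^2+1)$ bits distinguishes these cases and gives the total to $b+5$ bits. Adding the parts and dividing $Z(e\land q)$ by $Z(e)$ proves the following.

\begin{lemma}\label{lem:encoding}
Let $L_0=4^r+b+\log m$. Computing $\Pr(q\mid e)$ to $b$ bits reduces, in time $O(m^2)+L_0^{O(4^r)}$, to computing $L_0^{O(4^r)}$ count sums of dimension $O(4^r)$ to $L_0^{O(1)}$ bits. In these sums, $k_0$ and all $|\theta_j|$ are at most $L_0^{O(1)}$, and the entries $\frac12\ln W_{jl}$ of $A$ lie in a finite set determined by $\Delta$. All coefficients are computable to $t$ binary places in time $(t+L_0)^{O(1)}$.
\end{lemma}

\section{Count Sum Approximation}\label{s:sums}

Fix a count sum as in Lemma~\ref{lem:encoding}, with $|A_{jl}|\le a$ for a constant $a\ge1$. We may assume $M\ge2$ and $\Omega\ne\emptyset$. Write $Q(u,v)=u^\intercal Av$, and let $\Lambda$ be the lattice of integer vectors with sum zero in each block. An \emph{exchange} is a difference of two unit vectors of the same block. Let $\kappa$ be the minimum of $1$ and all nonzero values
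\[
\bigl|\det\bigl(Q(u_i,u_l)\bigr)_{i,l}\bigr|,
\]
taken over lists $u_1,u_2,\dots$ of at most $M$ exchanges. This section proves the following lemma.

\begin{lemma}\label{lem:sum}
Let $L$ be an upper bound on $M$, $b$, $\log m$, $k_0$ and all $|\theta_j|$. The count sum can be computed deterministically to $b$ bits in time $L^{O(M)}\kappa^{-O(1)}$. The algorithm need not know $\kappa$.
\end{lemma}

The algorithm maintains a cover of the points at which $F$ is within $T$ of its maximum. It halves $T$ repeatedly, and finally sums over the cover.

\subsection{Near-Optimal Counts}

Let $T_0$ be the least power of two above $CL^2$, for a sufficiently large constant $C$, and let $T\ge T_0$. With $F^*=\max_\Omega F$, define
\[
S_T=\{x\in\Omega:F(x)\ge F^*-T\},\qquad G_T=\{x\in\Omega:F(x)\ge F^*-4T\}.
\]
The \emph{parity} of $x$ is the vector $x\bmod2$. For $t>0$, put $\phi(t)=\ln t+2\sqrt{t/T}$ and $w(t)=1/\phi'(t)$. We measure distances and diameters by
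\[
\dist(x,y)=\max_j|\phi(x_j)-\phi(y_j)|,\qquad\text{and locally by}\qquad\|v\|_x=\max_j\frac{|v_j|}{w(x_j)}.
\]
The function $w$ is increasing, satisfies $w(t/\lambda)\ge w(t)/\lambda$ for $\lambda\ge1$, and obeys
\begin{equation}\label{eq:w}
\tfrac12\min(t,\sqrt{Tt})\le w(t)\le\min(t,\sqrt{Tt}).
\end{equation}
Integrating $\phi'$ along a segment gives
\begin{equation}\label{eq:metric}
\begin{aligned}
\|v\|_x\le\tfrac12&\;\Longrightarrow\;\dist(x,x+v)\le2\|v\|_x,\\
\dist(x,y)\le1&\;\Longrightarrow\;\|y-x\|_x\le3\dist(x,y).
\end{aligned}
\end{equation}
The first implication also holds for complex $v$, using principal branches.

The second derivative of $\ln\Gamma(t+k_0+1)$ is $\sum_{i\ge1}(t+k_0+i)^{-2}$. It is at least $1/(t+T)$ for $t>0$, and has modulus at most $1/\operatorname{Re}t$ for $\operatorname{Re}t>0$. By~\eqref{eq:w}, every complex $v$ with $\|v\|_x\le\frac12$ therefore satisfies
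\begin{equation}\label{eq:taylor}
\bigl|F(x+v)-F(x)-\nabla F(x)\cdot v-Q(v)\bigr|\le\sum_j\frac{|v_j|^2}{x_j}\le\frac{MT}4.
\end{equation}

\begin{lemma}\label{lem:curv}
Let $x\in G_T$.
\begin{enumerate}
\item[(a)] If $v\in\Lambda$ and $\|v\|_x\le\frac12$, then $Q(v)\le5MT$.
\item[(b)] If $y\in G_T$ has the parity of $x$, then
$\displaystyle Q(y-x)\ge-16T+\frac12\sum_j\frac{(y_j-x_j)^2}{\max(x_j,y_j)+T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Both $x\pm v$ lie in $\Omega$. By~\eqref{eq:taylor},
\[
8T\ge F(x+v)+F(x-v)-2F(x)\ge2Q(v)-MT/2.
\]
(b) Put $u=(y-x)/2$. The midpoint $x+u$ lies in $\Omega$, so
\[
-8T\le F(x)+F(y)-2F(x+u)\le2Q(u)-\sum_j\frac{u_j^2}{\max(x_j,y_j)+T}.\qedhere
\]
\end{proof}

If $Q$ were nonpositive, part (b) would force points of equal parity and similar magnitude to be close. In general, $G_T$ can extend along directions in which $Q$ is positive. By part (a), $Q$ must be nearly degenerate in any long direction of this kind, and $\kappa$ limits how often that can happen.

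\begin{lemma}\label{lem:clusters}
$G_T$ can be partitioned into $L^{O(M)}/\kappa$ sets of diameter $O(M)$.
\end{lemma}

\begin{proof}
Split the points $y\in G_T$ by parity and by the integers $\lfloor\log_{1+1/(32M)}y_j\rfloor$. This gives $L^{O(M)}$ sets. Fix one of them, $Y$, and a point $x\in Y$. Write $w_j=w(x_j)$ and $\|\cdot\|=\|\cdot\|_x$. All $y,y'\in Y$ satisfy
\begin{equation}\label{eq:close}
|y_j-y'_j|\le\frac{x_j}{32M},\qquad\dist(y,y')\le2\|y-y'\|.
\end{equation}

In each block choose a \emph{pivot} with largest $x_j$. For every other coordinate $j$, let $E_j$ be the exchange with $+1$ at $j$ and $-1$ at its pivot. These form a basis of $\Lambda$, and $\|\sum u_jE_j\|\le\sum|u_j|/w_j$. Call a non-pivot $j$ \emph{large} if $w_j\ge\sqrt T$, and \emph{small} otherwise. From~\eqref{eq:w},
\begin{equation}\label{eq:sizes}
1\le x_j/\sqrt T\le4w_j^2/T\quad\text{for large }j,\qquad x_j\le2w_j\quad\text{for small }j.
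\end{equation}
Number the large coordinates $1,\dots,d$ so that $x_1\ge\dots\ge x_d$. For $u\in\R^d$, with Euclidean norm $|u|$, put
\[
\bar u=\sum_{j\le d}u_jE_j,\qquad B(u)=Q(\bar u),\qquad H(u)=T\sum_{j\le d}\frac{u_j^2}{w_j^2}\le|u|^2.
\]

\emph{Step 1: positive curvature is small.} We claim that
\begin{equation}\label{eq:real}
Q(v)\le6MT\quad\text{whenever }v\in\bar u+\Lambda\text{ for some }u\in\R^d\text{ and }\|v\|\le\tfrac14.
\end{equation}
Round each $u_j$ to a neighboring integer, independently and without bias. This moves $v$ into $\Lambda$ by a vector of norm at most $M/\sqrt T\le\frac14$, so Lemma~\ref{lem:curv}(a) applies to the result. The expected change in $Q$ is $\sum_jB_{jj}\sigma_j^2\ge-aM\ge-MT$, where $\sigma_j^2\le\frac14$ are the rounding variances. This proves~\eqref{eq:real}.

By Cauchy--Schwarz, $H(u)=T/(16M)$ implies $\|\bar u\|\le\frac14$. By~\eqref{eq:real} and homogeneity, $B\le\gamma H$ with $\gamma=96M^2$.

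\emph{Step 2: a determinant bound.} View $\R^j$ as the span of the first $j$ coordinates, and let $\nu_j$ be the number of positive eigenvalues of $B$ on $\R^j$. By interlacing, $\nu_j-\nu_{j-1}\in\{0,1\}$. Let $j_1<\dots<j_\nu$ be the positions of the increments. We claim that
\begin{equation}\label{eq:det}
\prod_{i=1}^{\nu}\frac{w_{j_i}^2}{T}\le\frac{M^{O(M)}}{\kappa}.
\end{equation}
Assume $\nu\ge1$. Let $I$ index the columns of the matrix $B$ that are not combinations of earlier columns. Each $\R^j$ is the direct sum of its coordinates in $I$ and a subspace of $\ker B$. Hence the principal submatrix $B_I$ is nonsingular, so that $|\det B_I|\ge\kappa$. Moreover, $B$ is positive definite on an $i$-dimensional subspace supported on $I\cap\{1,\dots,j_i\}$.

The form $P=2\gamma H-B$ is positive definite, satisfies $-P\le B\le P$, and has eigenvalues at most $\mu=2\gamma+4aM$. On the subspace just described,
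\[
P(u)\le2\gamma H(u)\le\mu\,(T/w_{j_i}^2)\,|u|^2.
\]
By the Courant--Fischer theorem, the $i$th smallest eigenvalue of $P_I$ is at most $\mu T/w_{j_i}^2$. Therefore
\[
\kappa\le|\det B_I|\le\det P_I\le\mu^M\prod_iT/w_{j_i}^2,
\]
which proves~\eqref{eq:det}.

\emph{Step 3: slicing.} Every subspace of $\R^j$ on which $B\le0$ extends to such a subspace of dimension $j-\nu_j$, the largest possible.\footnote{Modulo its kernel, write the form as $|u_+|^2-|u_-|^2$. A nonpositive subspace is the graph of a contraction $u_-\mapsto u_+$ defined on a subspace. Extend the contraction by zero on the orthogonal complement, and add the kernel.} Extending for $j=1,\dots,d$ in turn gives a subspace $N\subseteq\R^d$ with $B\le0$ on $N$ and $\dim(N\cap\R^j)=j-\nu_j$ for all $j$.

The Euclidean projection of $\R^j$ onto $N^\perp$ thus has dimension $\nu_j$. Choose an orthonormal basis $f_1,\dots,f_\nu$ of $N^\perp$ whose first $\nu_j$ vectors span this projection, for every $j$. Then $f_i$ vanishes on the coordinates before $j_i$. Writing $y^\circ=(y_1,\dots,y_d)$, we get $|f_i\cdot y^\circ|\le2\sqrt M\,x_{j_i}$ for $y\in Y$. Split $Y$ into \emph{slices} by the integers
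\[
\bigl\lfloor16M\,(f_i\cdot y^\circ)/\sqrt T\bigr\rfloor,\qquad i=1,\dots,\nu.
\]
By~\eqref{eq:sizes} and~\eqref{eq:det}, there are $M^{O(M)}/\kappa$ slices.

\emph{Step 4: slices have small diameter.} Let $y,y'$ share a slice, and put $v=y-y'$ and $\zeta=\|v\|$. By~\eqref{eq:close}, it suffices to show $\zeta=O(M)$, so assume $\zeta>1$. Let $z$ be the projection of $v^\circ$ onto $N$, and write $v=\bar z+\xi$.

Expand $\xi$ in the basis $(E_j)$. Its large coefficients have Euclidean norm at most $\sqrt M\cdot\sqrt T/(16M)$, so their absolute values sum to at most $\sqrt T/16$. By~\eqref{eq:close} and~\eqref{eq:sizes}, each small coefficient has absolute value at most $w_j/(16M)\le\sqrt T/(16M)$. It follows that $\|\xi\|\le\frac18$ and $|Q(\xi)|\le aT$.

The function $t\mapsto Q(\xi+t\bar z)$ is concave, because $B(z)\le0$. It is at least $-aT$ at $t=0$. Since $\|\bar z\|\le2\zeta$, it is at most $6MT$ at $t=1/(16\zeta)$, by~\eqref{eq:real}. At $t=1$, concavity gives
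\[
Q(v)\le16\zeta(6M+a)T.
\]
On the other hand, take $j$ with $|v_j|=\zeta w_j$. Then $w_j<|v_j|<x_j/2$, so~\eqref{eq:w} yields $x_j>T$ and $w_j^2\ge Tx_j/4$. As $\max(y_j,y'_j)+T\le3x_j$, Lemma~\ref{lem:curv}(b) gives
\[
Q(v)\ge-16T+\zeta^2T/24.
\]
Together these bounds force $\zeta=O(M)$.
\end{proof}

\subsection{Flat Tiles}

A \emph{tile} is a set $\{z+\sum_i\alpha_iu_i:\alpha_i\in\{0,\dots,\ell_i\}\}$, given by a \emph{base} $z\in\Omega$, linearly independent vectors $u_i\in2\Lambda$, and integers $\ell_i\ge0$. For $0<\eta\le\frac12$, it is \emph{$\eta$-flat} if
\[
\|v\|_z\le\eta\qquad\text{and}\qquad|F(z+v)-F(z)|\le\eta T
\]
for all $v=\sum_i\alpha_iu_i$ with complex $|\alpha_i|\le4\ell_i$. Such a tile lies in $\Omega$ and has diameter at most $4\eta$. The \emph{hull} of a set $X\subseteq\Omega$ of common parity consists of the integer points of that parity in its convex hull.

\begin{lemma}\label{lem:tiles}
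Let $X\subseteq G_T$ be a nonempty set of common parity and diameter at most $1/(48M)$, and let $1/\eta\ge2$ be an integer. Its hull can be covered by $(M/\eta)^{O(M)}$ disjoint $\eta$-flat tiles of that parity. They can be computed in time $(M/\eta)^{O(M)}(|X|+L)^{O(1)}$.
\end{lemma}

\begin{proof}
Fix $x\in X$, and let $\mathcal E$ be the span of $X-x$. Choose a basis $p_1,\dots,p_d\in X-x$ of $\mathcal E$ in which every element of $X-x$ has coefficients in $[-2,2]$. This is a barycentric spanner~\cite{ak}. To find it, start with any basis from $X-x$ and swap in any element with a larger coefficient. Each swap at least doubles the spanned volume, so there are $O(M\log m)$ swaps. Let $|\cdot|$ now denote the norm in which the $p_i$ are orthonormal. The hull lies within distance $2\sqrt M$ of $x$.

By~\eqref{eq:metric}, $\|p_i\|_x\le1/(16M)$. Lemma~\ref{lem:curv} gives $|Q(y-y')|\le16MT$ for all $y,y'\in X$. Polarization then gives $|Q(p_i,p_l)|\le24MT$, and~\eqref{eq:taylor} gives $|\nabla F(x)\cdot p_i|\le21MT$. Consequently, every complex combination $v$ of the $p_i$ with $|v|\le8\sqrt M$ satisfies
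\[
\|v\|_x\le\frac{|v|}{16\sqrt M}\le\frac12,\qquad|F(x+v)-F(x)|=O(M^3T).
\]
Let $\Lambda'=2\Lambda\cap\mathcal E$, and consider $z\in x+\Lambda'$ with $|z-x|\le4\sqrt M$. Then $z\in\Omega$. For complex $v$ with $|v|\le1$ we have $\|v\|_z\le2\|v\|_x\le|v|$, and the Schwarz lemma gives $|F(z+v)-F(z)|=O(M^3T|v|)$. Put $\varepsilon=\eta/(C'M^4)$ for a sufficiently large integer constant $C'$. Every tile with such a base, and with $u_i\in\Lambda'$ and $\ell_i|u_i|\le\varepsilon$, is then $\eta$-flat.

We use two facts about rational lattices of rank at most $M$. A Korkine--Zolotarev basis can be computed in time $M^{O(M)}$ times a polynomial in the input length~\cite{kannan}. Such a basis $(u_i)$, with Gram--Schmidt vectors $(u_i^*)$, satisfies $\prod_i|u_i|/|u_i^*|\le M^{O(M)}$~\cite{lls}.

Take this basis for $\Lambda'$ and set $\ell_i=\lfloor\varepsilon/|u_i|\rfloor$. The tiles with bases in $x+\sum_i\Z(\ell_i+1)u_i$ partition $x+\Lambda'$. Those with bases within distance $4\sqrt M$ of $x$ are flat and cover the hull. Enumerate these bases by choosing their coefficients from last to first. Since $(\ell_i+1)|u_i|\ge\varepsilon$, the $i$th coefficient has at most $1+8\sqrt M\,|u_i|/(\varepsilon|u_i^*|)$ candidates. The product of these numbers is $(M/\eta)^{O(M)}$.
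\end{proof}

\subsection{Summation}

We can now prove Lemma~\ref{lem:sum}. Let $R=576M$. A \emph{patch} is a nonempty set of at most $3^M$ points of $G_T$, with common parity and diameter at most $1/R$. A \emph{$T$-cover} is a list of patches whose hulls cover $S_T$.

Given a $T$-cover, pick a point $x$ in each patch, and label the patch by an integer vector within $1$ of $(R\phi(x_j))_j$ in every coordinate. For $c\in\Z^M$ and a parity $\pi$, the \emph{group} $X_{c,\pi}$ is the union of the patches of parity $\pi$ whose labels are within $4$ of $c$ in every coordinate. Groups have three properties.
\begin{enumerate}
\item[(G1)] Every $y\in X_{c,\pi}$ has $|R\phi(y_j)-c_j|\le6$ for all $j$. The diameter is thus at most $12/R$, and Lemma~\ref{lem:tiles} applies.
\item[(G2)] Only $L^{O(M)}/\kappa$ groups are nonempty, by (G1) and Lemma~\ref{lem:clusters}.
\item[(G3)] If $y\in S_T$ has parity $\pi$ and $|R\phi(y_j)-c_j|\le2$ for all $j$, then $y$ is in the hull of $X_{c,\pi}$. Indeed, $y$ is in the hull of some patch. As $\phi$ is monotone, $y$ is within distance $1/R$ of each point of that patch.
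\end{enumerate}

\paragraph{The first cover.}
Start with a power of two $T=(m+L)^{O(1)}$ that exceeds $T_0$, $m$ and $2\max_\Omega|F|$. Then $S_T=\Omega$, and $\phi'(t)\le2/t$ for $t\le m$. Partition $\{1,\dots,m\}$ into $O(R\log m)$ intervals whose endpoints have ratio at most $1+1/(2R)$.

Fix an interval for each coordinate and a parity $\pi$. After the substitution $k=\pi+2k'$, the corresponding points of $\Omega$ are the integer points of an integer box with one sum equation per block. If there are any, each vertex of this polytope has all but at most one coordinate per block at an endpoint. The vertices are therefore integral, number at most $3^M$, and are easily listed. They form a patch. This gives a $T$-cover of size $L^{O(M)}$.

\paragraph{Halving $T$.}
While $T>T_0$, apply Lemma~\ref{lem:tiles} to all nonempty groups with $\eta=1/(8R)$. By (G3), the tiles cover $S_T$. Estimate $F$ at each base to within $T/8$. The estimate is within $T/4$ of $F$ on the whole tile, so the largest estimate $\hat F$ is within $T/4$ of $F^*$.

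Keep the tiles whose estimate is at least $\hat F-T$. They cover $S_{T/2}$, and they lie in $G_{T/2}$ because $F\ge F^*-3T/2$ on them. Halving $T$ stretches distances by at most $\sqrt2$, so their new diameters are at most $4\sqrt2\,\eta\le1/R$. Their sets of corners thus form a $(T/2)$-cover. By (G2), its size is $L^{O(M)}/\kappa$, whatever the size of the previous cover. We reach $T=T_0$ after $O(L)$ rounds.

\paragraph{Removing overlaps.}
Now let $T=T_0$, and tile all nonempty groups with $\eta=1/(2RT)$. Tiles of different groups may overlap, so we weight them by a partition of unity. Put
\[
\sigma(t)=\frac1{1+\exp(-t)},\qquad
\psi(t)=\sigma\bigl(T(t+\tfrac12)\bigr)-\sigma\bigl(T(t-\tfrac12)\bigr),\qquad
\Psi_c(k)=\prod_j\psi\bigl(R\phi(k_j)-c_j\bigr).
\]
The numbers $\Psi_c(k)$ are positive, and telescope to $\sum_{c\in\Z^M}\Psi_c(k)=1$. Those with $|R\phi(k_j)-c_j|>2$ for some $j$ contribute at most $2M\exp(-T)$.

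Let $\Sigma$ be the count sum. Let $\Sigma'$ be the sum of $\Psi_c(k)\exp F(k)$ over all $c,\pi$ and all points $k$ in the tiles of $X_{c,\pi}$. For fixed $c$, these tiles are disjoint subsets of $\Omega$. Using (G3) and $|\Omega|\le m^M$, we get
\begin{equation}\label{eq:unity}
\bigl(1-(2M+m^M)\exp(-T)\bigr)\,\Sigma\le\Sigma'\le\Sigma.
\end{equation}

\paragraph{Summing over a tile.}
On a tile of $X_{c,\pi}$, drop the directions with $\ell_i=0$, and let $g(\alpha)$ be the value of $\Psi_c\exp F$ at $z+\sum_i\alpha_iu_i$. Consider complex $|\alpha_i|\le4\ell_i$. By flatness and~\eqref{eq:metric}, the arguments of $\sigma$ have imaginary parts of absolute value at most $2\eta RT=1$, and $|\sigma|\le1$ on that strip. So $g$ is holomorphic on this polydisc, with $|g|\le3\cdot2^M\Sigma$.

Writing $D^t$ for the mixed forward difference of order $t=(t_i)$, Newton's formula gives
\[
\sum_{0\le\alpha\le\ell}g(\alpha)=\sum_{0\le t\le\ell}D^tg(0)\prod_i\binom{\ell_i+1}{t_i+1}.
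\]
The difference $D^tg(0)$ is an average of the corresponding derivative over points of $\prod_i[0,t_i]$. Cauchy's estimate bounds it by $3\cdot2^M\Sigma\prod_it_i!/(3\ell_i)^{t_i}$. Also $\binom{\ell_i+1}{t_i+1}\le(\ell_i+1)\ell_i^{t_i}/t_i!$. For a tile with $n$ points, term $t$ is therefore at most $3\cdot2^Mn\Sigma\prod_i3^{-t_i}$ in absolute value. Dropping all terms with some $t_i>T$ costs at most $M3^{M+1-T}n\Sigma$.

Since $0\le\phi\le3m$ on $[1,m]$, only $(Mm)^{O(M)}$ vectors $c$ occur, and the tiles of each have at most $m^M$ points in total. Together with~\eqref{eq:unity}, the overall error is at most $(Mm)^{O(M)}\exp(-T)\,\Sigma$. This is at most $2^{-b-1}\Sigma$, because $T\ge CL^2$.

What remains for each tile is a combination of at most $(T+1)^M$ values of $g$ at points of the tile, with integer coefficients of $L^{O(1)}$ bits. These values are at most $\Sigma$, so floating-point arithmetic with $L^{O(1)}$ bits suffices. Each evaluation takes time $L^{O(1)}$: compute $\ln k!$ directly when $k$ is below the working precision, and by Stirling's series otherwise. The total time is $L^{O(M)}\kappa^{-O(1)}$, which proves Lemma~\ref{lem:sum}.\qed

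\section{Complexity of Binary Evidence}

We return to the task of computing $\Pr(q\mid e)$ for a fixed MLN, given evidence on $m$ objects. The result that we improve is the following.

\begin{theorem}[Van den Broeck and Darwiche~\cite{source}]\label{thm:old}
For every two-variable MLN and every fixed $r$, posteriors under evidence of Boolean rank at most $r$ can be computed in time polynomial in $m$.
\end{theorem}

It is stated in~\cite{source} for domain-liftable MLNs, with two-variable MLNs as the concrete instance. Our results concern this instance. Call a two-variable MLN a \emph{classification model} if its weights are rational and all its binary predicates are observed. Hard formulas and quantifiers are allowed. With rational weights and observed links, both the peer-to-peer and the hierarchical model of~\cite{source} are of this kind.

\begin{theorem}\label{thm:main}
For every two-variable MLN there are a function $f$ and a deterministic algorithm that, given $q$, $b$ and evidence $e$ of Boolean rank at most $r$, computes $\Pr(q\mid e)$ with relative error at most $2^{-b}$ in time
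\[
O(m^2)+f(r)\,(b+\log m)^{O(4^r)}.
\]
The algorithm needs neither $r$ nor a factorization. For classification models, $f(r)=2^{O(r4^r)}$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:sum} to the count sums of Lemma~\ref{lem:encoding}, with $M=O(4^r)$ and $L=L_0^{O(1)}$. For a given $r$, only finitely many matrices $A$ and partitions into blocks occur. Hence $\kappa$ is at least some $\kappa_r>0$ that depends only on $\Delta$ and $r$. This gives the stated time with $f(r)=2^{O(r4^r)}\kappa_r^{-O(1)}$.

In a classification model, the evidence fixes all atoms between two objects. This remains true in the normal form, which adds only unary predicates and hard formulas. Each nonzero $W_{jl}$ is thus the exponential of a sum of weights. If $D$ is a common denominator of the weights, then $2DA$ is an integer matrix. Therefore $\kappa\ge(2D)^{-M}=2^{-O(4^r)}$.
\end{proof}

Theorem~\ref{thm:main} contains Theorem~\ref{thm:old}. When the factors $\exp(w)$ are rational, $Z(e)$ and $Z(e\land q)$ are fractions of $O(m^2)$ bits with a known denominator. The algorithm approximates both, so $b=\Theta(m^2)$ recovers them exactly, in time $f(r)m^{O(4^r)}$. At lower precision it gives much more.

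\begin{corollary}\label{cor:threshold}
Let $b$ be bounded by a fixed polynomial in $\log m$, on which the constants may now depend.
\begin{enumerate}
\item[(a)] For every two-variable MLN and every fixed rank, inference to $b$ bits takes time linear in the evidence size $m^2$.
\item[(b)] For classification models it takes time $O(m^2)+2^{O(r4^r)}m$. This is polynomial for all
\[
r\le\tfrac12\log\log m-\tfrac12\log\log\log m.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Use $(\log m)^t\le(2t)^tm$ with $t=O(4^r)$. In the stated range, $r4^r\le\log m$.
\end{proof}

Boolean rank thus behaves as treewidth does in propositional inference: it contributes a factor to the running time and leaves the degree unchanged. Under ETH, the more general parameter clique-width cannot do so. Max-Cut on $n$-vertex graphs of clique-width $k$ has no $f(k)n^{o(k)}$ algorithm~\cite{fgls}. Replace each vertex by $2n$ nonadjacent twins, which preserves clique-width and multiplies the maximum cut by $4n^2$. Use the result as evidence on $\pred{p}$, and give weight $1$ to $\pred{p}(X,Y)\land\pred{u}(X)\land\neg\pred{u}(Y)$. Then $\ln Z(e)/(4n^2)$ is within $(\ln2)/2$ of the original maximum cut. By the chain rule, $m$ posteriors with $O(\log m)$ bits each determine that cut.

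\section{Hardness of Higher-Rank Evidence}

The range in Corollary~\ref{cor:threshold}(b) is optimal, including the constant $\frac12$.

\begin{theorem}\label{thm:hard}
Assume ETH. There are a constant $c$ and a quantifier-free classification model with one binary predicate for which $\Pr(q\mid e)=0$ cannot be distinguished from $\Pr(q\mid e)\ge\frac34$
\begin{enumerate}
\item[(a)] in time $2^{4^r/r^c}m^{O(1)}$ on evidence of rank at most $r$, nor
\item[(b)] in polynomial time on evidence of rank at most $\frac12\log\log m+c\log\log\log m$.
\end{enumerate}
\end{theorem}

Encodings by sets of logarithmic size also underlie the double-exponential lower bound for computing the Boolean rank itself~\cite{cik}. Here the sharp constant requires a universe of size $(1+o(1))\log n$ for an instance of size $n$. We obtain it by routing, and then split the universe between $\pred{p}(X,Y)$ and $\pred{p}(Y,X)$.

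\begin{proof}
Under ETH, $3$-colorability of graphs with $n$ edges and no isolated vertices cannot be decided in time $2^{o(n)}$~\cite{ipz}. Take such a graph and let $h=\lceil\log(2n)\rceil$.

\emph{Routing.} Place the $2n$ ends of the edges on distinct addresses in $\{0,1\}^h$, in two ways. The first placement follows a Gray code, with the ends at each vertex consecutive. The second puts the two ends of each edge on addresses that differ only in the last bit. By the rearrangeability of the Bene\v{s} network~\cite{benes,waksman}, any placement can be turned into any other in $2h$ steps, where each step changes each address in at most one bit and keeps the addresses distinct. The steps can be found in time polynomial in $2^h$.

Create a \emph{node} $(u,t)$ for each address $u$ occupied after $t$ steps, $0\le t\le2h$. Join the successive positions of each end by \emph{equality links}, and do the same at $t=0$ for consecutive ends at the same vertex. Join the final positions of the two ends of each edge by an \emph{inequality link}. The $3$-colorings of the nodes that respect all links correspond bijectively to the proper $3$-colorings of the graph. The addresses of linked nodes differ in at most one bit.

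\emph{Incidence as containment.} Regard addresses as subsets of $\{1,\dots,h\}$. The \emph{tag} of $(u,t)$ is $(t,|u|,\sum_{i\in u}i)$. There are at most $2^g$ tags, for some $g=O(\log h)$. Give them words of length $g$ over $16$ letters, so that any two words agree in fewer than $g/2$ positions. A greedy choice succeeds, since each word excludes at most $2^g16^{g/2}=8^g$ of the $16^g$ words. Regard a word as a set of $g$ position--letter pairs. No word is then contained in the union of two others, as in the codes of Kautz and Singleton~\cite{ks}.

For a node $x$, let $S(x)$ be the disjoint union of its address and the word of its tag. This is a subset of a universe of size $h+16g$. For a link $y$ between $x=(u,t)$ and $x'=(u',t')$, let $S(y)=S(x)\cup S(x')$.

We claim that $x$ and $x'$ are the only nodes $x''$ with $S(x'')\subseteq S(y)$. Such a node has the tag of one of them, say of $x$. Its address has the same size and sum as $u$, and lies in $u\cup u'$, which has at most $|u|+1$ elements. That address is therefore $u$, and $x''=x$.

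\emph{The evidence.} The objects are the nodes, the links, and any number of padding objects. Put $r=\lceil h/2\rceil+8g$, and list the universe as $a_1,\dots,a_r,a'_1,\dots,a'_r$, adding an unused element if necessary. For nodes $x$ and links $y$, define
\begin{align*}
\pred{out}_i(x)&\Leftrightarrow a_i\in S(x), & \pred{in}_i(x)&\Leftrightarrow a'_i\in S(x),\\
\pred{in}_i(y)&\Leftrightarrow a_i\notin S(y), & \pred{out}_i(y)&\Leftrightarrow a'_i\notin S(y).
\end{align*}
Both are false on padding objects. The evidence $\pred{p}(X,Y)\Leftrightarrow\bigvee_{i\le r}(\pred{out}_i(X)\land\pred{in}_i(Y))$ has Boolean rank at most $r$. By the claim, $\neg\pred{p}(x,y)\land\neg\pred{p}(y,x)$ holds exactly when node $x$ is incident to link $y$. Evidence on a constant number of unary predicates records the kind of each object and the last bit of each node's address.

\emph{The model.} Unobserved unary predicates encode a flag $\pred{on}(X)$ and two colors $c_0(X),c_1(X)\in\{1,2,3\}$. All formulas are hard. They require $\pred{on}(X)\Leftrightarrow\pred{on}(Y)$, and that all colors are $1$ when the flag is false. When it is true, they require that
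\begin{itemize}
\item both colors of a padding object are $1$;
\item $c_0=c_1$ on nodes and equality links, and $c_0\ne c_1$ on inequality links;
\item $c_0(X)=c_i(Y)$ whenever $X$ is a node with last bit $i$ and $Y$ is an incident link.
\end{itemize}
These formulas are quantifier-free, use two variables, and do not depend on the graph. One world has the flag false. The number $\chi$ of worlds with the flag true equals the number of proper $3$-colorings, which is zero or at least $3$. For any object $x$, we have $\Pr(\pred{on}(x)\mid e)=\chi/(\chi+1)$.

Finally, $r=\frac12\log n+O(\log\log n)$. Without padding, $m=O(n\log n)$, and $4^r/r^c=o(n)$ for large enough $c$. This proves (a). For (b), pad to $m=2^{\lceil n/\log n\rceil}$ objects. Then $r\le\frac12\log\log m+O(\log\log\log m)$, while polynomial time in $m$ is $2^{o(n)}$.
\end{proof}

For \emph{symmetric} evidence matrices, Theorems~\ref{thm:main} and~\ref{thm:hard} hold with $2^r$ in place of $4^r$, and the threshold doubles to $\log\log m$. In the upper bound, rows determine columns, so there are $O(2^r)$ classes. In the lower bound, give each link the complement of $S(y)$ and each padding object the empty set. Let $\pred{p}$ hold when two sets intersect. This matrix is symmetric and has rank at most $h+16g$.

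\section{Conclusions}

For two-variable MLNs, Boolean rank need not affect the degree of inference in the domain size, as long as polylogarithmically many bits of the posterior suffice. For classification models, inference stays polynomial up to rank $\frac12\log\log m$, apart from lower-order terms, and under ETH no further.

Three questions remain. We do not know whether \emph{exact} posteriors can be computed in time $f(r)m^{O(1)}$. For models with unobserved binary predicates, we have no explicit bound on $f$ in general, because $\kappa$ is then a determinant in the logarithms of several unrelated pair weights. Finally, we have not treated counting quantifiers or liftable classes with more than two variables.

\end{document}
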